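# Optimal uniform estimation and confidence bands for the average growth curve with nonstationary errors and designed sampling times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $m$ independent curves with common mean $f$, each at $n\ge2$ times chosen by the experimenter, without additional measurement noise. The mean is Hölder of order $\beta>1/2$. The error process is Gaussian, and its autocovariance is smooth except for a positive jump $\alpha$ of its derivative along the diagonal. We find the exact asymptotic minimax risk in the supremum norm, and the exact asymptotic width of the narrowest simultaneous confidence band of a given shape. The optimum is taken over all estimators and all sequential designs, and the result is uniform in $n$. When $n=o(\log^3m)$, the risk is equivalent to
$$\frac1{2\pi}\left(\frac{\log^3m}{\beta^3\,m\,(n-1)}\int_0^1\alpha\right)^{1/2}.$$
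The risk of the average of the complete curves is reached if and only if $n/\log^3m\to\infty$. For fixed $n$ and $\beta$ in a given compact range, a three-stage design yields an honest band whose width is arbitrarily close to the optimum, without knowledge of $\beta$ or of the covariance.

*Key words:* Growth curve, Nonstationary errors, Sampling design, Minimax constant, Confidence band

## 1 Introduction

In growth and pharmacokinetic studies, each subject can often be measured only a few times, although the whole average curve is of interest. We consider the model
$$Y_j(x_{ji})=f(x_{ji})+\varepsilon_j(x_{ji}),\qquad j=1,\dots,m,\quad i=1,\dots,n,$$
where $f$ is the average growth curve on $[0,1]$ and the $\varepsilon_j$ are independent copies of a centred continuous process with autocovariance $\rho$.

Hart and Wehrly (1986) studied kernel estimators when the errors are stationary and all subjects share the same sampling points. Benhenni and Rachdi (2007) treated general nonstationary errors. They showed that the best bandwidth is determined by the jump $\alpha$ of the derivative of $\rho$ on the diagonal, which enters the mean squared error at second order. They also examined the roles of $m$ and $n$ by simulation.

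Minimax rates are known for common and for independent random designs, in models with additional measurement noise. For the integrated squared error, Cai and Yuan (2011) showed that the parametric rate requires $n$ of order $m^{1/(2\beta)}$, where $\beta$ is the smoothness. For the supremum norm, Berger, Hermann and Holzmann (2023) and Chang and Hu (2026) obtained the optimal rates, and the threshold is again polynomial in $m$. Simultaneous confidence bands were constructed by Degras (2011) and Kassi and Patilea (2025), among others. With a common design a polynomial threshold is unavoidable even without measurement noise, since a bump of height of order $n^{-\beta}$ can hide between two sampling points.

We ask how accurately the whole curve can be known when the times may be chosen separately for each subject. Put
$$t=t_{m,n}=\frac{(\log m)^{3/2}}{2\pi\beta^{3/2}\sqrt{n-1}},\tag{1}$$
and let $\zeta$ be a centred Gaussian process with autocovariance $\rho$. For Gaussian errors with $\alpha>0$, and for $\beta>1/2$, we show that the best possible value of $\sqrt m\,\|\widehat f-f\|_\infty$ behaves like
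$$\sup_x\Big(|\zeta(x)|+t\sqrt{\alpha(x)/p(x)}\Big),$$
where the only choice left to the experimenter is a probability density $p$. Thus the jump function determines the leading term for sparse data, two observations per subject give a nearly parametric rate, and the transition to dense data occurs at $n\asymp\log^3m$.

The upper bound uses increments at many scales. This is the idea of multilevel Monte Carlo (Heinrich and Sindambiwe (1999), Giles (2008)), with a random level as in Rhee and Glynn (2015). A factor $\log^{3/2}$ already occurs in an upper bound of Heinrich and Sindambiwe for parametric integration. The main difficulty is the matching lower bound, because an arbitrary design leaves a posterior error with no stationarity or hierarchical structure. We reduce it to a stationary process by an inequality of Cordero-Erausquin, Fradelizi and Maurey (2004). We then bound the maximum of that process by a variant of the multiscale second moment method of Kistler (2015).

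Section 2 gives the design, the estimator and the minimax theorem. Section 3 treats unknown smoothness and covariance, and Section 4 treats smooth errors. The proofs are in Section 5.

## 2 Uniform estimation with non-regular error process

Let $r=\lceil\beta\rceil$. The class $\Sigma(\beta,L)$ consists of the functions whose derivatives of order $0,\dots,r-1$ are bounded by $L$, and which satisfy $|f^{(r-1)}(x)-f^{(r-1)}(y)|\le L|x-y|^{\beta-r+1}$.

A *design* selects a subject and a time at each step, as a measurable function of the previous observations and of an independent randomization. Each subject is used at most $n$ times. A *procedure* is a design together with an estimator.

**Assumptions:**

(i) $\rho$ is continuous on $[0,1]^2$. Off the diagonal it has continuous and bounded partial derivatives up to order two.

(ii) The jump function $\alpha(x)=\rho^{(0,1)}(x,x^-)-\rho^{(0,1)}(x,x^+)$, which by (i) extends to a Lipschitz function on $[0,1]$, is positive on $[0,1]$.

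(iii) The errors are Gaussian.

For upper bounds, (iii) can be weakened to:

(iii′) For every $q\ge2$, $\mathbb E|\varepsilon_1(x)|^q\le C_q$ and $\mathbb E|\varepsilon_1(x)-\varepsilon_1(y)|^q\le C_q|x-y|^{q/2}$.

Apart from the strict positivity of $\alpha$, (i) and (ii) are the conditions of Benhenni and Rachdi (2007). They go back to Sacks and Ylvisaker (1966).

**Example 1**

(1) The Wiener process with $\rho=\sigma^2\min(x,y)$, and the corresponding bridge, have $\alpha=\sigma^2$.

(2) The covariance $\sigma^2e^{-\lambda|x-y|}$ has $\alpha=2\lambda\sigma^2$.

(3) Let $W$ be a standard Wiener process, and let $g>0$ and $v\ge0$ be $C^2$ with $v'>0$. Then $g(x)W(v(x))$ has $\alpha=g^2v'$.

We now define the estimator. Fix $\delta\in(0,1/10]$, $a\in(0,1)$ and a density $p$ on $[0,1]$, and put $h_0=m^{-a}$. By Lemma 10 below, there is an odd function $\psi\in C_c^\infty(\mathbb R)$ such that
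$$K(u)=\frac1u\int_{u-1/2}^{u+1/2}\psi,\qquad \int K=1,\qquad \int u^jK=0\ \ (1\le j\le r),\qquad \int\psi^2\le\frac{(1+\delta)^2}{\pi^2}.\tag{2}$$
Write $\psi_h=h^{-1}\psi(\cdot/h)$, and define $K_h$ likewise.

To avoid boundary effects, put $\tau(u)=\sin^2(\pi u/2)$ and work with $F=f\circ\tau$ and $X_j=Y_j\circ\tau$, which are defined on $\mathbb R$. With $\varphi$ the standard normal density, let
$$\nu=(1-\delta)\,(p\circ\tau)\,\tau'\,1_{[0,1]}+\delta\varphi .$$

Each subject receives $k=\lfloor n/s\rfloor$ clusters of $s$ points. We take $s=n$ if $n\le\lceil2/\delta\rceil^2$ and $s=\lceil2/\delta\rceil$ otherwise, so that $k(s-1)\ge(1-\delta)(n-1)$. For each cluster, draw independently $U$ with density $\nu$ and $H$ with $\log H$ uniform on $[\log h_0,0]$. Observe the subject at the times $\tau(U+iH)$, $0\le i<s$, and form
$$Z(u)=\frac1{\nu(U)}\Big[K(u-U)X_j(U)+\frac{a\log m}{s-1}\sum_{i=1}^{s-1}\psi_H\big(u-U-(i-\tfrac12)H\big)\,\Delta_i\Big],\tag{3}$$
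where $\Delta_i=X_j(U+iH)-X_j(U+(i-1)H)$. Let $\widehat F$ be the average of the $mk$ functions $Z$, and set $\widehat f(\tau(u))=\widehat F(u)$ for $u\in[0,1]$. If $n>\log^4m$, only $\lfloor\log^4m\rfloor$ observations per subject are allowed for in this construction.

Fix a positive continuous function $w$, the shape of the band, and write $\|g\|_w=\sup|g|/w$. Let $\mathcal P$ be the set of positive continuous densities on $[0,1]$. With $t$ as in (1), define
$$\Psi_p(g)=\sup_{0\le x\le1}\frac{|g(x)|+t\sqrt{\alpha(x)/p(x)}}{w(x)} .$$

**Theorem 2** *Assume (i), (ii) and (iii), and let $\beta>1/2$ and $L>0$. For every nondecreasing Lipschitz function $\Phi:[0,\infty)\to[0,\infty)$, as $m\to\infty$ and uniformly in $n\ge2$,*
$$\inf_{\text{procedures}}\ \sup_{f\in\Sigma(\beta,L)}\mathbb E\,\Phi\!\left(\frac{\sqrt m\,\|\widehat f-f\|_w}{1+t}\right)=\inf_{p\in\mathcal P}\mathbb E\,\Phi\!\left(\frac{\Psi_p(\zeta)}{1+t}\right)+o(1).\tag{4}$$
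*The inequality $\le$ also holds under (iii′), and it only requires the nonsequential linear procedures (3).*

Let $R_{m,n}$ be the minimax value of $\mathbb E\|\widehat f-f\|_w$. For $\gamma\in(0,1)$, let $c_{m,n}(\gamma)$ be the infimum of the numbers $c$ such that some band $\widehat f\pm cw$ contains $f$ with probability at least $\gamma$, for every $f\in\Sigma(\beta,L)$. Write $Q_\gamma$ for the $\gamma$-quantile.

**Corollary 3** *Under (i), (ii) and (iii), for $\beta>1/2$ and uniformly in $n\ge2$,*
$$\sqrt m\,R_{m,n}\sim\inf_{p\in\mathcal P}\mathbb E\,\Psi_p(\zeta),\qquad \sqrt m\,c_{m,n}(\gamma)\sim\inf_{p\in\mathcal P}Q_\gamma(\Psi_p(\zeta)),$$
*and both quantities are of order $1+t$. Moreover:*

*(a) If $n=o(\log^3m)$, the density $p\propto\alpha/w^2$ is asymptotically optimal, and*
$$R_{m,n}\sim c_{m,n}(\gamma)\sim\frac1{2\pi}\left(\frac{\log^3m}{\beta^3m(n-1)}\int_0^1\frac{\alpha}{w^2}\right)^{1/2}.\tag{5}$$

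*(b) $\sqrt m\,R_{m,n}\to\mathbb E\|\zeta\|_w$ if and only if $n/\log^3m\to\infty$.*

*(c) If $t\to t_0\in(0,\infty)$, the smallest half-area over continuous shapes is*
$$\inf_w\ \lim_m\ \sqrt m\,c_{m,n}(\gamma)\int_0^1w=A_\gamma+t_0\Big(\int_0^1\alpha^{1/3}\Big)^{3/2},$$
*where $A_\gamma=\inf\{\int v: v\text{ continuous},\ \mathbb P(|\zeta|\le v\text{ on }[0,1])\ge\gamma\}$. The corresponding density is $p\propto\alpha^{1/3}$.*

**Remark 4**

(1) For Wiener errors, $w=1$, $\beta=2$ and two observations per subject,
$$R_{m,2}\sim\frac{\sigma}{4\sqrt2\,\pi}\,\frac{(\log m)^{3/2}}{\sqrt m}.$$

(2) The constant in (5) does not depend on $L$ or $\gamma$, and it depends on $\rho$ only through $\alpha$. The factor is $n-1$ because one observation per subject is spent on the level of that subject.

(3) The designs use lags as small as about $m^{-1/(2\beta)}$, so the absence of measurement noise is essential. The asymptotics are in $\log m$, and we make no claim about their accuracy in small samples.

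## 3 Unknown smoothness and unknown covariance

In standard nonparametric models, a band that is valid over a large Hölder class cannot shrink when the function is smoother (Low (1997)). One must then exclude some functions, for instance by a self-similarity condition (Giné and Nickl (2010)). Here nothing has to be excluded, even at the level of the constant. Let $r_{m,n}(\beta)$ denote the right side of (5) with $w=1$.

**Theorem 5** *Fix $n\ge2$, $1/2<\beta_0<\beta_1$ and $\eta>0$. There is a three-stage procedure, depending only on $m,n,\beta_0,\beta_1,\eta$, which returns an estimator $\widehat f$ and a half-width $\widehat c$ with the following properties. For every error law satisfying (i), (ii) and (iii′), every $L>0$ and every $\beta\in[\beta_0,\beta_1]$,*
$$\inf_{f\in\Sigma(\beta_0,L)}\mathbb P\big(\|\widehat f-f\|_\infty\le\widehat c\,\big)\to1,\qquad \inf_{f\in\Sigma(\beta,L)}\mathbb P\big(\widehat c\le(1+\eta)\,r_{m,n}(\beta)\big)\to1 .$$

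By Corollary 3(a), the factor $1+\eta$ cannot be replaced by $1-\eta$.

The reason for the theorem is that sequential sampling, which does not help estimation, does help to test for bias. One can return to the few places where a pilot estimate of the bias is large. Resampling flagged locations is also the principle of distilled sensing (Haupt, Castro and Nowak (2011)). Here it is combined with a stopping rule across scales.

## 4 Smooth error process

When the jump function vanishes, the logarithmic factor disappears.

**Theorem 6** *Assume (i) and (iii), with $\alpha\equiv0$, and let $\beta>1/2$. There is a nonsequential procedure with two observations per subject such that*
$$\sup_{f\in\Sigma(\beta,L)}\mathbb E\|\widehat f-f\|_\infty=O(m^{-1/2}).$$

## 5 Proofs

A Gaussian vector with *precision* $J$, a positive definite quadratic form, has density proportional to $e^{-J/2}$. We write $\operatorname{osc}=\max-\min$. We use the following standard facts about a centred Gaussian process $G$ (see Bogachev (1998)).

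- *Anderson's inequality.* The probability of a symmetric convex set does not increase when $G$ is shifted or its covariance is increased.
- *Concentration.* If $\operatorname{var}G(x)\le\sigma^2$ for all $x$, then $\operatorname{var}(\max G)\le\sigma^2$ and $\mathbb P(\max G\ge\mathbb E\max G+y)\le e^{-y^2/2\sigma^2}$ for $y>0$.

We also use Rosenthal's inequality: for independent centred $\xi_j$ and $q\ge2$,
$$\mathbb E\Big|\sum\xi_j\Big|^q\le C_q\Big\{\Big(\sum\mathbb E\xi_j^2\Big)^{q/2}+\sum\mathbb E|\xi_j|^q\Big\}.$$

### Preliminary lemmas

Under (i), the map $x\mapsto\rho^{(0,1)}(x,y)$ is Lipschitz on each side of $y$ and jumps by $\alpha(y)$ at $y$. Integrating gives
$$\rho(x,y)=\rho(x,0)+\rho(0,y)-\rho(0,0)+\int_0^{x\wedge y}\alpha+\int_0^x\!\!\int_0^y\rho^{(1,1)}.\tag{6}$$
So the increments of $\varepsilon_j$ over intervals $I$ and $I'$ have covariance
$$\int_{I\cap I'}\alpha+O(|I||I'|).\tag{7}$$
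In particular, (i) and (iii) imply (iii′). Under (ii), short increments have positive variance, so $\rho(x,x)$ has finitely many zeros.

Let $(\mathcal H,\|\cdot\|_\rho)$ be the reproducing kernel Hilbert space of $\rho$.

**Lemma 7** *Assume (i) and (ii). The polynomials in $\mathcal H$ are dense in $\mathcal H$. For every $\delta>0$, the Sobolev space $W^{1,2}[0,1]$ has a subspace $\mathcal H_\delta$ of finite codimension, contained in $\mathcal H$, on which $\|g\|_\rho^2\le(1+\delta)\int g'^2/\alpha$.*

*Proof.* Give $W^{1,2}$ the squared norm $g(0)^2+\int g'^2/\alpha$. Its reproducing kernel is $\kappa(x,y)=1+\int_0^{x\wedge y}\alpha$. By (6), $\rho-\kappa\in W^{1,2}\otimes W^{1,2}$. Hence $\rho(x,y)=\langle A\kappa(x,\cdot),\kappa(y,\cdot)\rangle$, where $A\ge0$ differs from the identity by a Hilbert–Schmidt operator.

Therefore $\mathcal H=\operatorname{ran}A^{1/2}=(\ker A)^\perp$ is closed and of finite codimension, with the equivalent norm $\|g\|_\rho^2=\langle A^{-1}g,g\rangle$. A dense subspace meets a closed subspace of finite codimension in a dense set, which gives the first claim. For $\mathcal H_\delta$, take the functions that vanish at $0$ and are orthogonal to the eigenvectors of $A$ with eigenvalue below $1/(1+\delta)$. ∎

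**Lemma 8** *Let $D$ be a symmetric convex body, and let $G_J$ have precision $J$. Then $J\mapsto\log\mathbb P(G_J\in D)$ is concave.*

This is a direct consequence of two known inequalities. Let $\mu$ be the standard Gaussian law conditioned on a symmetric convex body. For smooth $g$, $\operatorname{var}_\mu g\le\mathbb E_\mu|\nabla g|^2$ (Brascamp and Lieb (1976)). If moreover $\mathbb E_\mu\nabla g=0$, then $\operatorname{var}_\mu g\le\frac12\mathbb E_\mu|\nabla g|^2$ (Cordero-Erausquin, Fradelizi and Maurey (2004)).

*Proof.* After a linear change of variables, it suffices to differentiate twice at the identity matrix in a symmetric direction $A$. The second derivative is
$$-\tfrac12\operatorname{tr}A^2+\tfrac14\operatorname{var}_\mu(x^\top Ax).$$
Since $\mu$ is symmetric, the second inequality and then the first give $\operatorname{var}_\mu(x^\top Ax)\le2\,\mathbb E_\mu|Ax|^2\le2\operatorname{tr}A^2$. ∎

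The next lemma is the core of the lower bound. Let $\mathcal T_N$ be the space of functions
$$u(x)=\sum_{k=1}^N(a_k\cos2\pi kx+b_k\sin2\pi kx).$$
Traces of quadratic forms on $\mathcal T_N$ or its subspaces are taken relative to $\int_0^1u'^2=2\pi^2\sum k^2(a_k^2+b_k^2)$. Put
$$\ell_N=\sum_{k\le N}\frac1k,\qquad J^0(u)=\frac{\pi^2}{\ell_N}\sum_{k\le N}k(a_k^2+b_k^2).$$
The form $J^0$ has trace $1$.

**Lemma 9** *Fix $d$ and $T_0$. Let $E\subset\mathcal T_N$ have codimension at most $d$, and let $J^1\ge0$ be a quadratic form on $E$ with trace $T\le T_0$. Let $G$ be Gaussian on $E$ with precision $J^0+J^1$. Then $\operatorname{var}G(x)\le\ell_N^2$ for all $x$, and, uniformly in $E$ and $J^1$ as $N\to\infty$,*
$$\mathbb E\max G\ge(1-o(1))\,\frac{\sqrt2}{\pi}\,\frac{(\log N)^{3/2}}{\sqrt{1+T}} .$$

*Proof. Removing the constraints.* Let $\Pi$ be the projection onto $E$ that is orthogonal for $\int u'^2$. The form $J=J^0+J^1\circ\Pi$ on $\mathcal T_N$ has trace $1+T$. Let $G^*$ have precision $J$. Since $J\ge J^0$, we have $\operatorname{var}G^*(x)\le\ell_N^2/\pi^2$.

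Decomposing $\mathcal T_N$ orthogonally for $J$ gives $G^*=G+\sum_{i\le d}\xi_iv_i$, with standard normal $\xi_i$ independent of each other and of $G$. This proves the variance bound. It also gives $\sum_iv_i(x)^2\le\ell_N^2$, so that
$$\mathbb E\max G\ge\mathbb E\max G^*-\sqrt d\,\ell_N .$$

*Reduction to a stationary process.* Average $J$ over translations:
$$\bar J(u)=\int_0^1J(u(\cdot+y))\,dy=\sum_kJ_k(a_k^2+b_k^2).$$
Averaging preserves the trace and the inequality $J\ge J^0$, so
$$\sum_kJ_k/k^2=\pi^2(1+T),\qquad J_k\ge k/\ell_N.\tag{8}$$
Let $\bar G$ have precision $\bar J$. The symmetric convex bodies $\{\operatorname{osc}u\le y\}$ are translation invariant. Lemma 8 and Jensen's inequality therefore give $\mathbb P(\operatorname{osc}G^*\le y)\le\mathbb P(\operatorname{osc}\bar G\le y)$ for all $y$. For a symmetric process $\mathbb E\max=\frac12\mathbb E\operatorname{osc}$, so $\mathbb E\max G^*\ge\mathbb E\max\bar G$.

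*The stationary process.* Fix an integer $M\ge2$, and put $b=N^{1/M}$ and $z=\sqrt{2\log b}$. For $2\le j\le M$, let $G_j$ be the part of $\bar G$ with frequencies in $(b^{j-1},b^j]$. These parts are independent.

With sums over this range, the variance of $G_j$ is $V_j=\sum1/J_k$. Put $T_j=\sum J_k/k^2$. By the Cauchy–Schwarz inequality,
$$V_jT_j\ge\Big(\sum1/k\Big)^2=(1+o(1))\log^2b .$$
By (8) and the convexity of $x^{-1/2}$, it follows that $V_j\ge c\log^2b$ and
$$\sum_{j=2}^M\sqrt{V_j}\ge(1-o(1))\,\frac{(M-1)^{3/2}\log b}{\pi\sqrt{1+T}}.\tag{9}$$
Let $r_j$ be the correlation function of $G_j$. Parseval's identity and (8) give, for large $N$,
$$\int_0^1r_j^2=\frac1{2V_j^2}\sum J_k^{-2}\le\frac{\ell_N}{b^{j-1}V_j}\le b^{1-j}.\tag{10}$$

Let $S$ be the Lebesgue measure of the set of $x\in[0,1]$ such that $G_j(x)\ge z\sqrt{V_j}$ for all $2\le j\le M$. Then $\mathbb ES\ge c\,(zb)^{1-M}$.

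Consider the probability that both $G_j(0)$ and $G_j(y)$ exceed $z\sqrt{V_j}$. It is always at most $1/b$. If $r_j(y)\le z^{-2}$, the Gaussian tail bound for their sum shows that it is at most $\exp\{-z^2/(1+z^{-2})\}\le e/b^2$.

Let $i(y)$ be the largest $j$ with $r_j(y)>z^{-2}$, and put $i(y)=1$ if there is none. By (10), the set $\{i(y)=i\}$ has measure at most $z^4b^{1-i}$. Thus
$$\mathbb ES^2\le\sum_{i=1}^Mz^4b^{1-i}\cdot b^{1-i}\,(e/b^2)^{M-i}\le Cz^4b^{2-2M},$$
and $\mathbb P(S>0)\ge(\mathbb ES)^2/\mathbb ES^2\ge cz^{-2M-2}$. Jensen's inequality and concentration now give
$$\mathbb E\max\bar G\ge\mathbb E\max\sum_{j=2}^MG_j\ge z\sum_{j=2}^M\sqrt{V_j}-C\ell_N\sqrt{\log z}.$$
The last term is $o((\log N)^{3/2})$. Insert (9), let $N\to\infty$, and then let $M\to\infty$. ∎

### Proof of Theorem 2: lower bound

Fix $\delta\in(0,1/10]$. In this proof, $C$ does not depend on $\delta$, $m$, $n$ or the procedure. The terms $o(\cdot)$ and $O(\cdot)$ are for fixed $\delta$, uniformly in $n$, the procedure and the data.

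*Step 1: the parameter space.* By Lemma 7, $\mathcal H$ has an orthonormal basis $(\phi_i)$ of polynomials. The expansion $\zeta=\sum\xi_i\phi_i$ converges in mean for the supremum norm. Take a partial sum $\zeta_0$ with $\mathbb E\|\zeta-\zeta_0\|_\infty\le\delta$, and let $E_0$ be the span of the $\phi_i$ that it uses.

Divide $[0,1]$ into $B$ equal closed cells $I=[x_I,x_I+1/B]$. Call a cell *good* if $\rho(x,x)>0$ on it, and *bad* otherwise. Take $B$ so large that:

- on each cell, $\alpha$ and $w$ vary by a factor of at most $1+\delta$;
- $\mathbb E\max_I\operatorname{osc}_I\zeta_0\le\delta$;
- the bad cells have total length at most $\delta^3$.

Put $\alpha_I=\min_I\alpha$ and $N=\lfloor m^{(1-\delta)/(2\beta)}\rfloor$. For a good cell, identify $u\in\mathcal T_N$ with the function $u(B(x-x_I))1_I(x)$. Let $E_I$ consist of the $u$ such that $u(0)=\dots=u^{(r)}(0)=0$, the associated function belongs to $\mathcal H_\delta$, and $u(i/B')=0$ for $0\le i\le B'$. The integer $B'$ is fixed just below. The codimension of $E_I$ is bounded independently of $N$, and its elements are $C^r$ functions on $[0,1]$.

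For $g\in\bigoplus_IE_I$, put
$$\mathcal E(g)=\sum_I\frac1{\alpha_I}\int_Ig'^2=\sum_I\frac B{\alpha_I}\int_0^1u_I'^2.$$
We have $\|u_I\|_\infty^2\le\int u_I'^2/B'$, and $\rho(x,x)$ is bounded below on the good cells. So for $B'$ large enough,
$$\|g\|_\rho^2\le(1+\delta)\,\mathcal E(g),\qquad g(x)^2\le\delta\,\rho(x,x)\,\mathcal E(g)\quad\text{for all }x.\tag{11}$$

*Step 2: the prior and the posterior.* Let $f=g_0+\sum_Ig_I$, with independent Gaussian terms. The term $g_0\in E_0$ has precision $\delta m\|\cdot\|_\rho^2$. The term $g_I\in E_I$ has precision $\delta m(n-1)J^0/\alpha_I$.

By Lemma 9, $\operatorname{var}g_I(x)=O(m^{-1}\log^2m)$. Bernstein's inequality for trigonometric polynomials and a union bound over $O(N)$ points give $\|g_I\|_\infty=O_{\mathbb P}(m^{-1/2}\log^{3/2}m)$. Bernstein's inequality also shows that the Hölder norm of $g_I$ of order $\beta$ is $O(N^\beta)\|g_I\|_\infty=o_{\mathbb P}(1)$. The Hölder norm of $g_0$ is $O_{\mathbb P}(m^{-1/2})$. Hence the prior probability of $\Sigma(\beta,L)$ tends to one.

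Let $P_j$ be the orthogonal projection of $\mathcal H$ onto the span of the functions $\rho(x_{ji},\cdot)$, where $x_{ji}$ are the times actually used for subject $j$. For $f\in\mathcal H$, the log-likelihood ratio against $f=0$ is a linear function of $f$ minus $\frac12\sum_j\|P_jf\|_\rho^2$. For fixed times this is the Cameron–Martin formula. It also holds for sequential designs, because the likelihood is the product of the conditional laws of the successive observations, and the selection rule does not involve $f$.

Given the data, $f$ is therefore its posterior mean plus a centred Gaussian function $G=G_0+\sum_IG_I$. The joint precision of the components is the prior precision plus $\sum_j\|P_j\cdot\|_\rho^2$. Until the last paragraph of the proof, we condition on the data.

*Step 3: each subject contributes about $n-1$ to the trace.* Let $(e_l)$ be the union of $\mathcal E$-orthonormal bases of the spaces $E_I$. By (11), $\sum_l\langle e_l,v\rangle_\rho^2\le1+\delta$ for every unit vector $v\in\mathcal H$. If $v=\rho(x,\cdot)/\sqrt{\rho(x,x)}$ with $x$ in a good cell, this sum is at most $\delta$.

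If subject $j$ has no observation in a good cell, then $P_je_l=0$ for all $l$. Otherwise, complete such a $v$ to an orthonormal basis of the range of $P_j$. In both cases,
$$\sum_l\|P_je_l\|_\rho^2\le\delta+(1+\delta)(n-1)\le(1+2\delta)(n-1).$$
For a good cell, define
$$p_I=\delta+\frac B{m(n-1)}\sum_j\sum_{e_l\in E_I}\|P_je_l\|_\rho^2 .$$
For a bad cell, put $p_I=\delta^{-2}$. Then $\sum_Ip_I/B\le1+4\delta$. So there is a $p\in\mathcal P$ with $(1+5\delta)p\ge p_I$ on each cell $I$. In particular $p\ge\delta/2$.

*Step 4: the error within a good cell.* Given the other components, $G_I$ has precision $\delta m(n-1)\alpha_I^{-1}(J^0+J^1)$, where $J^1$ has trace $p_I/\delta-1\le2B/\delta$. The marginal covariance of $G_I$ dominates this conditional covariance. So Lemma 9 gives, for large $m$ and all $x\in I$,
$$\sqrt m\,\mathbb E\max G_I\ge(1-o(1))\frac{\sqrt2}\pi\,\frac{(\log N)^{3/2}}{\sqrt{n-1}}\sqrt{\frac{\alpha_I}{p_I}}\ge(1-C\delta)\,t\sqrt{\frac{\alpha(x)}{p(x)}} .$$
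The posterior covariance is dominated by the prior covariance, so $m\operatorname{var}G_I(x)=O(t^2/\log m)$. By concentration, $\sqrt m\max G_I$ and $\sqrt m\max(-G_I)$ are both within $o(t)$ of their common mean in $L^1$.

For $x\in I$, evaluate $G$ at a point of $I$ where $G_I$ is extreme with the sign of $G_0(x)$. This gives
$$\sqrt m\sup_I|G|\ge\sqrt m\,|G_0(x)|+(1-C\delta)\,t\sqrt{\frac{\alpha(x)}{p(x)}}-\sqrt m\operatorname{osc}_IG_0-\chi_I,\tag{12}$$
where $\chi_I\ge0$ does not depend on $x$ and $\mathbb E\chi_I=o(t)$.

*Step 5: conclusion.* On a bad cell, $G=G_0$ and $\sqrt{\alpha/p}\le C\delta$. Everywhere, $\sqrt{\alpha/p}\le C\delta^{-1/2}$. The covariance of $\sqrt m\,G_0$ is at most that of $\delta^{-1/2}\zeta_0$. Together with (12) and the choice of $B$, these facts give
$$\sqrt m\,\|G\|_w\ge\Psi_p(\sqrt m\,G_0)-\chi,\qquad\chi\ge0,\quad\mathbb E\chi\le C\sqrt\delta\,(1+t).$$

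The conditional precision of $G_0$ is at most $(1+\delta)m\|\cdot\|_\rho^2$. Hence the covariance of $\sqrt m\,G_0$ is at least that of $(1+\delta)^{-1/2}\zeta_0$. The functional $\Psi_p$ is convex, even, and $1$-Lipschitz for $\|\cdot\|_w$. Apply Anderson's inequality first to remove the estimator, and then to replace $\sqrt m\,G_0$ by $(1+\delta)^{-1/2}\zeta_0$. The posterior expected loss of any estimator is then at least
$$\mathbb E\,\Phi\big(\Psi_p(\zeta)/(1+t)\big)-C\sqrt\delta .\tag{13}$$
Here $C$ depends on $\Phi$ only through its Lipschitz constant.

Since $p\ge\delta/2$, there is an $A=A(\delta)$ with $\mathbb E(\Psi_p(\zeta)/(1+t)-A)_+\le\delta$. Apply (13) to the bounded loss $\Phi(\min(\cdot,A))$. For all data, its posterior expectation is at least the infimum on the right of (4) minus $C\sqrt\delta$. The same bound then holds for the Bayes risk. The functions outside $\Sigma(\beta,L)$ contribute $o(1)$ to this risk, because the loss is bounded. Letting $m\to\infty$ and then $\delta\to0$ proves the lower bound. ∎

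### Proof of Theorem 2: upper bound

Write $S_hg=K_h*g$ and $\beta'=\min(\beta,1)>1/2$.

**Lemma 10** *There is an odd $\psi\in C_c^\infty$ satisfying (2). For continuous $g$ and $0<h'<h''$,*
$$S_{h'}g(u)-S_{h''}g(u)=\int_{h'}^{h''}\!\!\int\psi_h(u-x)\,\{g(x+h/2)-g(x-h/2)\}\,dx\,\frac{dh}h.\tag{14}$$

*Proof.* For odd $\psi\in C_c^\infty$, the integral defining $K$ vanishes at $u=0$, so $K\in C_c^\infty$. Exchanging integrals gives
$$\int K=\int\psi\Lambda,\qquad\Lambda(v)=\log\left|\frac{v+1/2}{v-1/2}\right|.$$
The function $\Lambda/\pi$ is the Hilbert transform of $1_{[-1/2,1/2]}$, so $\int\Lambda^2=\pi^2$. Similarly, for $j\ge1$, $\int u^jK$ is the integral of $\psi$ against a polynomial of degree $j-1$.

Test functions orthogonal to the polynomials of degree less than $r$ are dense in $L^2(\mathbb R)$, because no nonzero polynomial is square integrable. Approximate $\Lambda/\pi^2$ by such a function, take the odd part, and normalize so that $\int\psi\Lambda=1$. This gives (2).

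Finally, $(uK)'=\psi(u+\frac12)-\psi(u-\frac12)$. Hence $-h\,\partial_hK_h=\psi_h(\cdot+h/2)-\psi_h(\cdot-h/2)$, and (14) follows by integration. ∎

Identity (14) is a form of Calderón's reproducing formula. By (2), we also have $\|S_hF-F\|_\infty\le Ch^\beta$ for $f\in\Sigma(\beta,L)$.

**Lemma 11** *For each $m$, let $W=W_1+\dots+W_{m'}$ be a sum of $m'\le m$ independent, identically distributed, centred random $C^1$ functions on $[0,1]$. Suppose that for some $a,\kappa>0$, for every $q\ge2$, and uniformly in $u$,*
$$\mathbb EW(u)^2\le1,\qquad\mathbb E\|W_1\|_\infty^q\le C_qm^{-\kappa q},\qquad(\mathbb E|W'(u)|^q)^{1/q}\le m^{a+o(1)}.$$
*Then for each $\delta\in(0,1)$ there is $c>0$ such that $\mathbb E\big(\|W\|_\infty-(1+\delta)\sqrt{2a\log m}\big)_+=O(m^{-c})$.*

*Proof.* Let $\Omega_j=\{\|W_j\|_\infty\le m^{-\kappa/2}\}$ and $\Omega=\bigcap_j\Omega_j$. Both $\mathbb E\|W\|_\infty1_{\Omega^c}$ and $|\mathbb EW_j(u)1_{\Omega_j}|$ decrease faster than any power of $m$.

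Put $y=\sqrt{2a\log m}$. Expanding the exponential to second order on each $\Omega_j$ gives
$$\mathbb E\,1_\Omega\, e^{(1+\delta)yW(u)}\le m^{a(1+\delta)^2+o(1)}.$$
Now $e^{y\max W}\le\int_0^1e^{yW}(1+y|W'|)$. Hölder's inequality with exponent $1+\delta$ yields $\mathbb E1_\Omega e^{y\max W}\le m^{a(2+\delta)+o(1)}$. Therefore
$$\mathbb E\,1_\Omega\, e^{y(\max W-(1+\delta)y)}\le m^{-a\delta+o(1)}.$$
Use $x_+\le e^{yx}$, and repeat the argument for $-W$. ∎

**Lemma 12** *Assume (i), (ii) and (iii′). Fix $\delta$, $a$ and a positive continuous function $p_0$. Use the procedure (3) with a density $p\ge p_0$ and $2\le n\le\log^4m$. Then for all $u\in[0,1]$, with $x=\tau(u)$ and $\bar\varepsilon=m^{-1}\sum_j\varepsilon_j$,*
$$\sqrt m\,|\widehat F(u)-S_{h_0}F(u)|\le\sqrt m\,|\bar\varepsilon(x)|+(1+5\delta)\frac{\sqrt2}\pi\,\frac{(a\log m)^{3/2}}{\sqrt{n-1}}\sqrt{\frac{\alpha(x)}{p_0(x)}}+\chi,$$
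*where $\chi\ge0$ and $\mathbb E\chi\to0$, uniformly in $n$, $p$ and $f\in\Sigma(\beta,L)$.*

*Proof.* Put $\lambda=a\log m$. By (14), $\mathbb E(Z\mid X_j)=S_{h_0}X_j$.

Let $\nu_0\le\nu$ be obtained by replacing $p$ with $p_0$. It is positive, and it is continuous because $\tau'(0)=\tau'(1)=0$. For $u\in[0,1]$, $Z(u)$ vanishes unless $U$ lies in a fixed compact set. The sum in (3) vanishes unless $|U-u|\le CH$.

In the latter case, the increments $\Delta_i$ are taken over time intervals of length $\tau'(u)H+O(H^2)$. These intervals do not overlap, unless $\tau'$ vanishes within the cluster, and then they all have length $O(H^2)$. By (7),
$$\mathbb E(\Delta_i\Delta_l\mid U,H)=1_{\{i=l\}}\,\alpha(x)\tau'(u)H+O(H^{2\beta'}).$$
The first term in (3) has bounded second moment, and $H\to0$ in probability. Integrating over $U$ and then $H$, we get, uniformly in $u$,
$$\mathbb EZ(u)^2\le\frac{\lambda^2}{s-1}\Big(\frac{\alpha(x)\tau'(u)}{\nu_0(u)}\int\psi^2+o(1)\Big)\le\frac{\lambda^2}{s-1}\Big(\frac{(1+\delta)^2\alpha(x)}{\pi^2(1-\delta)p_0(x)}+o(1)\Big).\tag{15}$$
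By (iii′), the conditional $L^q$ norm of $\Delta_i$ is $O(H^{1/2})$. Hence, for $q\ge2$,
$$\mathbb E\|Z\|_\infty^q\le C\lambda^qh_0^{-q/2},\qquad\mathbb E|Z(u)|^q+\mathbb E|h_0Z'(u)|^q\le C\lambda^qh_0^{1-q/2}.\tag{16}$$

Let $V_j$ be the average of $Z-S_{h_0}X_j$ over the $k$ clusters of subject $j$. Given $X_j$, these terms are independent and centred, so $\mathbb EV_j(u)^2\le\mathbb EZ(u)^2/k$. Choose a $C^1$ function $b$ with $1<b(u)\sqrt{p_0(x)/\alpha(x)}\le1+\delta$, and put
$$v=\frac{(1+\delta)\lambda}{\pi(1-\delta)\sqrt{n-1}},\qquad W_j=\frac{V_j}{\sqrt m\,v\,b}.$$
For large $m$, the first hypothesis of Lemma 11 follows from (15). The other two follow from (16) and Rosenthal's inequality, since $mh_0=m^{1-a}$ and $1/v=O(\log m)$. As $(1+\delta)^3/(1-\delta)\le1+5\delta$, Lemma 11 bounds $|\sum_jV_j|/\sqrt m$ by the second term of the assertion, plus a remainder whose mean tends to zero.

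It remains to treat $\widehat F-S_{h_0}F-m^{-1}\sum_jV_j=S_{h_0}(\bar\varepsilon\circ\tau)$. By Rosenthal's inequality, $\sqrt m\,\bar\varepsilon$ satisfies (iii′) uniformly in $m$. Kolmogorov's continuity theorem then gives $\sqrt m\,\mathbb E\|S_{h_0}(\bar\varepsilon\circ\tau)-\bar\varepsilon\circ\tau\|_\infty\to0$. ∎

We now finish the proof of Theorem 2. Choose $a<1$ with $1<2\beta a\le1+\delta$. The bias is then $O(h_0^\beta)=o(m^{-1/2})$. For a fixed $p\in\mathcal P$ with $p\ge\delta$, Lemma 12 gives
$$\sqrt m\,\|\widehat f-f\|_w\le\Psi_p(\sqrt m\,\bar\varepsilon)+C\sqrt\delta\,t+\chi,\qquad\mathbb E\chi\to0,\tag{17}$$
with $C$ independent of $\delta$. This also holds for $n>\log^4m$, since the second term of Lemma 12 tends to zero at $n=\lfloor\log^4m\rfloor$.

Under (iii), $\sqrt m\,\bar\varepsilon$ has the law of $\zeta$. Under (iii′), it converges to $\zeta$ in law in $C[0,1]$ with uniformly integrable norms, by Kolmogorov's criterion. So expectations of $1$-Lipschitz functionals converge uniformly, and we may replace $\sqrt m\,\bar\varepsilon$ by $\zeta$.

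Replacing $p$ by $(1-\delta)p+\delta$ increases $\Psi_p$ by at most $C\sqrt\delta\,t$. For $p\ge\delta$, the expectation on the right of (4) is Lipschitz in $t/(1+t)$, uniformly in $p$. Hence one finite set of densities $p\ge\delta$ comes within $C\sqrt\delta$ of the infimum for every $t$. Apply (17) to these densities, let $m\to\infty$, and then let $\delta\to0$. ∎

### Proof of Corollary 3

Put $A=\int\alpha/w^2$. Since $\int p=1$, we have $\sup\alpha/(pw^2)\ge A$, with equality for $p^*=\alpha/(Aw^2)$. Thus
$$\Psi_p(\zeta)\ge\max\big(\|\zeta\|_w,\ t\sqrt A\big),\qquad\Psi_{p^*}(\zeta)=\|\zeta\|_w+t\sqrt A.\tag{18}$$
So both infima are of order $1+t$. The formula for $R_{m,n}$ is (4) with $\Phi(y)=y$.

By the Gaussian isoperimetric inequality, $Q_\gamma(\Psi_p(\zeta))$ is a Lipschitz function of the standard normal $\gamma$-quantile, with constant $\max\sqrt{\rho(x,x)}/w(x)$. It is therefore continuous in $\gamma$, uniformly in $p$ and $t$.

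Take any sequence $(m,n)$ along which $\inf_pQ_\gamma(\Psi_p(\zeta))/(1+t)$ has a limit $y$, and let $0<\eta<y/2$. There are $\gamma_-<\gamma<\gamma_+$ such that eventually
$$\sup_p\mathbb P\Big(\frac{\Psi_p(\zeta)}{1+t}\le y-\eta\Big)\le\gamma_-,\qquad\sup_p\mathbb P\Big(\frac{\Psi_p(\zeta)}{1+t}\le y+\eta\Big)\ge\gamma_+ .$$
Apply (4) with $\Phi$ rising linearly from $0$ to $1$, first on $[y-2\eta,y-\eta]$ and then on $[y+\eta,y+2\eta]$. This shows that eventually $|\sqrt m\,c_{m,n}(\gamma)/(1+t)-y|\le2\eta$, which proves the formula for $c_{m,n}$.

Parts (a) and (b) follow from (18). For the necessity in (b), note that $\mathbb P(\|\zeta\|_w<y)>0$ for every $y>0$.

For (c), the limit exists because $\Psi_p$ is nondecreasing and $\Psi_p/t$ is nonincreasing in $t$. At $t=t_0$, we have $Q_\gamma(\Psi_p(\zeta))\le c$ exactly when $v=cw-t_0\sqrt{\alpha/p}$ satisfies $\mathbb P(|\zeta|\le v)\ge\gamma$. So $v$ and $p$ can be optimized separately. By Hölder's inequality, $\int\sqrt{\alpha/p}\ge(\int\alpha^{1/3})^{3/2}$, with equality for $p\propto\alpha^{1/3}$. ∎

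### Proof of Theorem 5

Take $K$ as in (2) with $r=\lceil\beta_1\rceil$, and let $\psi$ be supported in $[-R,R]$. Fix $a_*\in(1/(2\beta_0),1)$. Let $\mathcal A\subset(0,a_*]$ be a finite set containing $a_*$, such that each $\beta\in[\beta_0,\beta_1]$ has an $a\in\mathcal A$ with $1<2\beta a\le1+\delta$. Put
$$\lambda=\log m,\qquad m'=\lfloor m\lambda^{-5/4}\rfloor,\qquad\theta=\lambda^{3/4}/\sqrt{m'}=o\big(\lambda^{3/2}/\sqrt m\big).$$
All probability bounds below are uniform over the Hölder class concerned.

*Estimating one scale on a set.* Let $1/m'\le h\le1/e$ and $D=S_hF-S_{eh}F$. For nonempty $A\subset[0,1]$, let $A^+$ be its $eRh$-neighbourhood in $\mathbb R$. For each of $m'$ new subjects, draw $U$ uniformly in $A^+$ and $\log H$ uniformly in $[\log h,\log h+1]$. Let $\widehat D(u)$ be the average of
$$|A^+|\,\psi_H(u-U)\,\{X_j(U+H/2)-X_j(U-H/2)\}.$$
By (14), $\mathbb E\widehat D=D$ on $A$. The $q$th absolute moment of a summand, and of $h$ times its derivative, is at most $C|A^+|^{q-1}h^{1-q/2}$. Rosenthal's inequality gives
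$$\|\widehat D(u)-\mathbb E\widehat D(u)\|_{L^q}+h\,\|\widehat D'(u)-\mathbb E\widehat D'(u)\|_{L^q}\le C_q\sqrt{|A^+|/m'}.\tag{19}$$
The supremum norm of a summand has $L^q$ norm at most $C|A^+|h^{-1/2}$. So for $h\ge m^{-a_*}/e$, Lemma 11 shows that with probability $1-O(m^{-c})$,
$$\sup_A|\widehat D-D|\le C\sqrt{|A^+|\lambda/m'}.\tag{20}$$

*A test for the bias.* For each $a\in\mathcal A\setminus\{a_*\}$ we run the following test, with separate subjects. Put $h_i=m^{-a}e^{-i}$ for $0\le i\le i_*=\lceil(a_*-a)\lambda\rceil$, and $D_i=S_{h_i}F-S_{h_{i-1}}F$. For large $m$ we have $i_*\le\lambda$.

In the first stage, estimate each $D_i$ on $[0,1]$ by $\widehat D_i$. Put $T_i=\sum_{l\le i}\widehat D_l$, with $T_0=0$, and
$$A_i=\{u\in[0,1]:\ |T_l(u)|>\theta\text{ for some }l\le i\}.$$
Reject $a$ if, for some $i$, the $eRh_i$-neighbourhood of $A_i$ has measure greater than $\lambda^{-2}$.

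Otherwise, in the second stage, estimate each $D_i$ again on $A_i$, by $\widetilde D_i$. Accept $a$ if $|\widetilde D_i|\le\theta/\lambda$ on $A_i$ for every $i$. The value $a_*$ is always accepted.

We record two bounds. By (19), Rosenthal's inequality across levels, and $\sup_I|g|\le|g(u)|+\int_I|g'|$ for $u\in I$, every interval $I\subset[0,1]$ of length at most $h_i$ satisfies
$$\mathbb P\big(\sup_I|T_i-\mathbb ET_i|>\theta/2\big)\le C\big(\sqrt{\lambda/m'}\big/\theta\big)^{16}=C\lambda^{-4}.\tag{21}$$
By (20), with probability tending to one, whenever the second stage is run,
$$\sup_{A_i}|\widetilde D_i-D_i|\le C/\sqrt{\lambda m'}=o(\theta/\lambda)\quad\text{for all }i.\tag{22}$$

*Smooth curves pass the test.* Let $f\in\Sigma(\beta,L)$ and $2\beta a>1$. Then $\sum_i\|D_i\|_\infty=O(m^{-a\beta})=o(\theta/\lambda)$. Cover $[0,1]$ by $O(1/h_l)$ intervals of length at most $h_l$. By (21), the $eRh_l$-neighbourhood of $\{|T_l|>\theta\}$ has expected measure $O(\lambda^{-4})$.

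The union of these sets over $l$ contains every neighbourhood examined in the first stage, and it has expected measure $O(\lambda^{-3})$. By Markov's inequality and (22), $a$ is accepted with probability tending to one.

*Acceptance implies a small bias.* Let $f\in\Sigma(\beta_0,L)$, and let $u_0$ be a nonrandom point of $[0,1]$ that maximizes $|F-S_{h_0}F|$. By (21), with probability tending to one, $|T_i(u_0)-\mathbb ET_i(u_0)|\le\theta$ for all $i$. Suppose that this and (22) hold, and that $a$ is accepted.

Let $i\ge0$ be the last index with $u_0\notin A_i$. Then $|T_i(u_0)|\le\theta$, so $|\sum_{l\le i}D_l(u_0)|\le2\theta$. For $l>i$ we have $u_0\in A_l$, so $|D_l(u_0)|\le2\theta/\lambda$. The remainder $F-S_{h_{i_*}}F$ is $O(m^{-a_*\beta_0})=o(\theta)$. Hence
$$\sup_{[0,1]}|F-S_{h_0}F|\le5\theta.\tag{23}$$
The same bound holds for $a=a_*$. So, with probability tending to one, (23) holds for the smallest accepted value $\widehat a$.

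*The jump function.* Also in the first stage, divide $[0,1]$ into $B=\lceil\lambda\rceil$ equal cells, and observe $m'$ subjects at the two ends of each cell. On each cell, let $\widehat\alpha$ be $B$ times the mean squared increment. By (7), its bias is $O(B^{1-2\min(\beta_0,1)})$, and by (iii′) its variance is $O(1/m')$. Therefore $\|\widehat\alpha-\alpha\|_\infty\to0$ in probability.

*The third stage.* The first two stages need $O(\lambda m')=o(m)$ subjects. On the others, use the procedure (3) with $a=\widehat a$ and $p=\widehat\alpha/\int\widehat\alpha$ (uniform if $\widehat\alpha\equiv0$). Put
$$\widehat c=(1+7\delta)\frac{\sqrt2}\pi\left(\frac{(\widehat a\log m)^3}{m(n-1)}\int_0^1\widehat\alpha\right)^{1/2}.$$
With probability tending to one, $p\ge p_0=(1-\delta)\alpha/\int\alpha$. Condition on the first two stages and apply Lemma 12, whose proof is unchanged when $o(m)$ subjects are left out.

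The bias (23) and the term $\|\bar\varepsilon\|_\infty=O_{\mathbb P}(m^{-1/2})$ are negligible compared with $\widehat c$. Since $(1+5\delta)/\sqrt{1-\delta}<1+7\delta$, the coverage tends to one.

If $f\in\Sigma(\beta,L)$, then $2\beta\widehat a\le1+\delta$ with probability tending to one. This gives the bound on $\widehat c$ when $\delta$ is small enough in terms of $\eta$. ∎

### Proof of Theorem 6

By (7) and (iii), an increment of $X_j$ at lag $h$ now has $L^q$ norm $O(h^{\beta'})$. So (19) holds with an extra factor $h^{\beta'-1/2}$.

Fix $a\in(1/(2\beta),1)$. For $1\le i\le a\log m$, estimate $D_i=S_{e^{-i}}F-S_{e^{1-i}}F$ on $[0,1]$ as above, from $\lfloor m/(4i^2)\rfloor$ subjects. Covering $[0,1]$ by $O(e^i)$ intervals of length at most $e^{-i}$ gives
$$\mathbb E\|\widehat D_i-D_i\|_\infty\le C\,i\,e^{-i(\beta'-1/2-1/q)}\,m^{-1/2}.$$
For large $q$, the sum over $i$ is $O(m^{-1/2})$.

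At least half of the subjects remain. Use them to estimate $S_1F$ by the average of $K(u-U)X_j(U)/\varphi(U)$, with $U$ standard normal. These summands and their derivatives have bounded second moments on $[0,1]$, so the expected uniform error is $O(m^{-1/2})$. The sum of all these estimators has bias $O(m^{-a\beta})=o(m^{-1/2})$. ∎

## References

[1] K. Benhenni and M. Rachdi. Nonparametric estimation of the average growth curve with general nonstationary error process. *Commun. Stat. Theory Methods*, 36(6):1173–1186, 2007.

[2] M. Berger, P. Hermann and H. Holzmann. From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550, 2023.

[3] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.

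[5] T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, 39:2330–2355, 2011.

[6] X. Chang and Q. Hu. Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697, 2026.

[7] D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214:410–427, 2004.

[8] D. Degras. Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica*, 21:1735–1765, 2011.

[9] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56:607–617, 2008.

[10] E. Giné and R. Nickl. Confidence bands in density estimation. *Ann. Statist.*, 38:1122–1170, 2010.

[11] J. Hart and T. Wehrly. Kernel regression estimation using repeated measurements data. *J. Amer. Statist. Assoc.*, 81:1080–1088, 1986.

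[12] J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 57:6222–6235, 2011.

[13] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 15:317–341, 1999.

[14] O. Kassi and V. Patilea. Optimal inference for the mean of random functions. arXiv:2504.11025, 2025.

[15] N. Kistler. Derrida's random energy models. In *Correlated Random Systems: Five Different Methods*, Lecture Notes in Math. 2143, 71–120. Springer, 2015.

[16] M. G. Low. On nonparametric confidence intervals. *Ann. Statist.*, 25:2547–2554, 1997.

[17] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63:1026–1043, 2015.

[18] J. Sacks and D. Ylvisaker. Designs for regression problems with correlated errors. *Ann. Math. Statist.*, 37:66–89, 1966.
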